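\documentclass{amsart}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\PP}{{\mathbb P}}
\newcommand{\EE}{{\mathbb E}}
\newcommand{\err}{\operatorname{err}}

\title[Testing a phylogeny to within $d$ errors]{Testing a phylogeny to within $d$ errors: How much easier is it than finding one?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Under finite-state models of sequence evolution, even testing a proposed tree on $n$ species takes of order $\log n$ sites, if a single error must be noticed. We ask what happens when the test need only notice $d$ errors. For every reversible model with short enough edges, a constant number of sites tests any tree, given with its edge lengths, to within $\sqrt n$ errors, and this tolerance is optimal. For the two-state symmetric model this remains true beyond the Kesten--Stigum threshold, where finding a tree of the same quality takes polynomially many sites. It stops at a new threshold, edge correlation $2^{-5/8}$. On both sides of the new threshold we determine the sequence length for testing up to a constant factor, as a function of $n$ and $d$. We also show that the polynomial advantage of testing is lost if the proposed tree comes without edge lengths.
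\end{abstract}

\maketitle

\section{Introduction}

The number of aligned sites needed to infer a phylogenetic tree depends sharply on the lengths of its edges. For the two-state symmetric (CFN) model on $n$ species, $O(\log n)$ sites suffice when the lengths are discretized and lie below the Kesten--Stigum threshold \cite{dmr}. Above that threshold polynomially many are needed \cite{mos}.

Steel, Sz\'ekely and Mossel \cite{ssm} asked whether less data is needed to check a tree that someone has already proposed. For an infinite-state model they showed that a constant number of characters is enough. For finite-state models their answer was negative: testing requires order $\log n$ sites. They left open the cost of testing in the polynomial regime.

Their lower bound comes from hiding one local rearrangement among order $n$ possible positions. For a very large tree it is natural to ask instead for a guarantee that there are fewer than $d$ errors, just as one may settle for reconstructing a forest with few components \cite{forest}. We show that this changes the answer. Let $k_t(n,d)$ and $k_r(n,d)$ be the sequence lengths needed to test and to reconstruct a tree to within $d$ errors. The tree to be tested comes with edge lengths, and nothing is known about the alternative except that its edge lengths lie in $[f,g]$, where $f<g$. Normalize so that an edge of length $\ell$ has correlation $e^{-\ell}$, and put
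\[
g_{KS}=\tfrac12\ln 2,\qquad g_*=\tfrac58\ln 2,\qquad \beta=\max\{0,\,g/g_{KS}-1\}.
\]
For the CFN model our results are as follows.

\begin{center}
\renewcommand{\arraystretch}{1.35}
\begin{tabular}{c|c|c}
 & testing, $k_t(n,d)$ & reconstructing, $k_r(n,d)$\\ \hline
$g\le g_{KS}$ & bounded if and only if $d=\Omega(\sqrt n)$ & $\Omega(\log(n/d))$\\
$g_{KS}<g<g_*$ & $\Theta\big(1+(n/d^2)^{2\beta}\big)$ & $\Omega\big((n/d)^{2\beta}\big)$\\
$g>g_*$ & $\Theta\big(1+n^{2\beta}/d^{\,2\beta+1/2}\big)$ & $\Omega\big((n/d)^{2\beta}\big)$
\end{tabular}
\end{center}

\noindent
In particular, for $g_{KS}<g<g_*$ a constant number of sites tests a tree to within $\sqrt n$ errors, while finding one that good takes $\Omega(n^\beta)$ sites. The two thresholds correspond to substitution probabilities of about $14.6\%$ and $17.6\%$ per edge. The case $d=1$ addresses the question left open in \cite{ssm}.

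Here is the reason for the new threshold. A balanced tree has about $n/2^j$ edges at height $j$. The signal from an error there decays like $2^{-2\beta j}$, while the noise in a sum over these edges is $\sqrt{n/2^j}$. With a bounded number of sites, about $\sqrt n\,2^{(2\beta-1/2)j}$ errors can therefore hide at height $j$. This decreases with $j$ exactly when $\beta<1/4$, that is, when $g<g_*$.

The closest earlier result is due to Gangrade, Nazer and Saligrama \cite{gns}. They found a transition at $\sqrt n$ changed edges for testing Ising trees in which every vertex is observed and all edge weights are equal. There the correlation along each edge can be measured directly, and neither threshold above arises. For phylogenies, Steel and Sz\'ekely \cite{teasing} and Roch and Sly \cite{rs} distinguish two \emph{given} trees using few sites, the latter with an error probability that decays with the distance between the trees. Those tests depend on both trees, whereas ours must reject all distant trees at once. Choo et al.\ \cite{choo} test latent Ising trees in total variation distance using polynomially many samples.

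Section~\ref{defs} gives definitions and a general moment inequality. Section~\ref{main} constructs the test, proves that it is optimal, and gives lower bounds for reconstruction and for testing without edge lengths. Section~\ref{conc} lists what remains open.

\section{Testing and reconstructing with a tolerance}\label{defs}

\subsection{Definitions: The model, errors and accuracy}

Trees are binary phylogenetic trees on $X=\{1,\dots,n\}$, and $T|L$ is the restriction of $T$ to $L\subseteq X$; see \cite{sem}. Fix $0<f\le g$. A \emph{weighted tree} $(T,\ell)$ has all its edge lengths in $[f,g]$, and $\ell(u,v)$ denotes the length of the path from $u$ to $v$.

Sites evolve i.i.d.\ under a stationary reversible process on $q$ states with a known irreducible rate matrix $R$. Edge $e$ has transition matrix $\exp(R\ell(e))$. We scale $R$ so that $-R$ has eigenvalues $0=\lambda_0<1=\lambda_1\le\dots\le\lambda_{q-1}=\Lambda$. Let $\nu_0\equiv1,\nu_1,\dots,\nu_{q-1}$ be corresponding eigenfunctions, orthonormal under the stationary distribution. If $\sigma_v$ is the state at $v$, then
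\begin{equation}\label{eig}
\EE[\nu_i(\sigma_v)\mid\sigma_u]=e^{-\lambda_i\ell(u,v)}\nu_i(\sigma_u).
\end{equation}
The CFN model has states $\pm1$ and $\nu_1(s)=s$. Both it and the Jukes--Cantor model have $\Lambda=1$. Write $\beta(t)=\max\{0,2t/\ln2-1\}$, so that $\beta=\beta(g)$.

The \emph{number of errors} $\err(T,T')$ of $T$ with respect to $T'$ is the least number of edges that must be deleted from $T$ so that the leaf set $L$ of every remaining component satisfies $T|L=T'|L$. It is zero exactly when $T=T'$. We will use the following immediate fact.
\begin{itemize}
\item[(Q)] If $T$ and $T'$ disagree on $d$ quartets that span edge-disjoint subtrees of $T$, then $\err(T,T')\ge d$.
\end{itemize}
If the sets $L$ must also span disjoint subtrees of $T'$, they form an \emph{agreement forest}. The least number of components of an agreement forest, minus one, is the tree bisection and reconnection distance $d_{TBR}(T,T')$ \cite{as}. Since $\err\le d_{TBR}$, all our lower bounds also hold for $d_{TBR}$.

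We compare three quantities.
\begin{itemize}
\item[] {\bf Testing.} A test is given a weighted tree $(T,\ell)$ and $k$ sites. It must accept with probability at least $2/3$ if $(T,\ell)$ generated the sites. It must reject with probability at least $2/3$ if they were generated by any weighted tree $(T',\ell')$ with $\err(T,T')\ge d$. The least $k$ for which such a test exists is $k_t(n,d)$.
\item[] {\bf Testing a topology.} We define $k_t^\circ(n,d)$ in the same way, except that the test is given only $T$ and must accept $(T,\ell)$ for every $\ell$.
\item[] {\bf Reconstructing.} We let $k_r(n,d)$ be the least $k$ for which some method, given $k$ sites from any $(T',\ell')$, returns with probability at least $2/3$ a tree $\hat T$ with $\err(\hat T,T')<d$.
\end{itemize}
Repeating a test $O(\log(1/\epsilon))$ times raises its accuracy to $1-\epsilon$. Positive constants $c,C$ may change from line to line, and never depend on $n$, $d$, $k$ or the trees. In lower bounds we assume $1\le d\le c_0n$ for a sufficiently small constant $c_0$.

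\subsection{A fourth moment inequality}

Our test statistics may have enormous variance under an alternative. The next lemma makes it unnecessary to bound that variance. Its proof adapts the usual induction for Bonami's lemma \cite[Chapter 9]{od}. A function of the vertex states has \emph{degree at most $r$} if it is a sum of functions that each depend on at most $r$ vertices.

\begin{lemma}\label{hyper}
There is a constant $B$, depending only on $R,f,g$, with the following property. Run the process independently on finitely many weighted trees, and let $P$ have degree at most $r$. Then
\[
\EE P^4\le B^r(\EE P^2)^2\qquad\text{and}\qquad \PP\big(|P|\ge\tfrac12|\EE P|\big)\ge\tfrac12B^{-r}.
\]
\end{lemma}

\begin{proof}
Let $\zeta>0$ be a lower bound for all stationary and transition probabilities, and put $B=1024q/\zeta^2$. Root each tree. We prove the first inequality for all rooted forests by induction on the number of vertices. It is trivial for constant $P$.

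Choose a vertex $v$ with no children. Let $G$ be the conditional expectation of $P$ given all states other than $\sigma_v$, and put $H=P-G$. Taking this expectation replaces $v$ by its parent (if any) in each term, so $G$ has degree at most $r$. Label the states $1,\dots,q$, and let $Q_a=P|_{\sigma_v=a}-P|_{\sigma_v=1}$, which has degree at most $r-1$. We have $|H|\le2\max_a|Q_a|$. Also $\EE H^2\ge\frac\zeta2\EE Q_a^2$, since each value of $\sigma_v$ has conditional probability at least $\zeta$. By induction,
\[
\EE H^4\le16\sum_a\EE Q_a^4\le\frac{64q}{\zeta^2}B^{r-1}(\EE H^2)^2=\frac{B^r}{16}(\EE H^2)^2 .
\]
Put $x=\EE G^2$ and $y=\EE H^2$, so that $\EE P^2=x+y$. Use $\EE G^3H=0$, the inequality $4GH^3\le2G^2H^2+2H^4$, Cauchy--Schwarz, and induction for $G$:
\[
\EE P^4\le\EE G^4+8\EE G^2H^2+3\EE H^4\le B^r\big(x^2+2xy+\tfrac3{16}y^2\big)\le B^r(x+y)^2 .
\]
The second claim is the Paley--Zygmund inequality applied to $P^2$, together with $\EE P^2\ge(\EE P)^2$.
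\end{proof}

\section{How much easier is testing?}\label{main}

\subsection{A test for every finite-state Markov process}

\begin{theorem}\label{upper}
Let $\kappa>0$ satisfy $\kappa\ge\max\{2\beta(g),\beta(\Lambda g)\}$ and $\kappa\ne\frac12$. There is a constant $C$, depending on $R,f,g,\kappa$, such that for all $n$ and $d\ge1$,
\[
k_t(n,d)\le C\left(1+\frac{n^{\kappa}}{d^{\,\kappa+\min\{\kappa,1/2\}}}\right).
\]
If $g<2f$, the same bound holds when errors are measured by $d_{TBR}$.
\end{theorem}

{\bf Remark:} If $g<g_*$ and $\Lambda g<\frac34\ln2$, we may take $\kappa<\frac12$, and then $O(1)$ sites suffice for $d=\Omega(\sqrt n)$. When $\Lambda=1$ and $\beta\notin\{0,\frac14\}$, we may take $\kappa=2\beta$. The edge lengths need not be discretized.

\medskip
The proof uses three lemmas. Root the candidate $(T,\ell)$ at the midpoint of an edge, so that its edge lengths lie in $[f/2,g]$. The \emph{clade} of $v$ consists of $v$ and its descendants, and $L_v$ is its leaf set. Two vertices are \emph{incomparable} if their clades are disjoint. We write $\EE$ for expectation under $(T,\ell)$ and $\EE'$ for expectation under an alternative $(T',\ell')$.

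The first lemma supplies linear estimators of ancestral states, of the kind studied in \cite{ekps}.

\begin{lemma}\label{linear}
Let $i\ge1$, $\gamma>0$ and $\gamma\ge\beta(\lambda_ig)$. For each vertex $v$ there is a nonnegative linear combination $X_v^{(i)}$ of the variables $\nu_i(\sigma_x)$, $x\in L_v$, such that
\[
\EE[X_v^{(i)}\mid\sigma_v]=\nu_i(\sigma_v),\qquad \EE(X_v^{(i)})^2\le C|L_v|^\gamma .
\]
\end{lemma}

\begin{proof}
Put $a=1/(2^{\gamma+1}-2)$ and $\phi(m)=(1+a)m^\gamma-a$. Then $\phi(1)=1$ and $2^\gamma\phi(m/2)+\frac12=\phi(m)$. Moreover $\phi$ is log-concave on $[1,\infty)$, being the product of $m^\gamma$ and a positive concave function. We obtain the bound $\phi(|L_v|)$ by induction, starting from $X_x^{(i)}=\nu_i(\sigma_x)$ at each leaf $x$.

Let $v$ have children $v_1,v_2$, and put $\phi_j=\phi(|L_{v_j}|)$. Choose $t_j$ proportional to $1/\phi_j$ with $t_1+t_2=1$, and set $X_v^{(i)}=\sum_jt_je^{\lambda_i\ell(v,v_j)}X_{v_j}^{(i)}$. By (\ref{eig}) this has the required conditional mean. Conditional independence and $e^{2\lambda_ig}\le2^{1+\gamma}$ give
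\[
\EE(X_v^{(i)})^2\le\frac{2^{1+\gamma}}{1/\phi_1+1/\phi_2}+2t_1t_2\le2^\gamma\sqrt{\phi_1\phi_2}+\tfrac12\le\phi(|L_v|). \qedhere
\]
\end{proof}

We use $\gamma=\kappa/2$ for $X_v:=X_v^{(1)}$, and $\gamma=\kappa$ for $i\ge2$. Fix $\delta=f/10$. If $g<2f$, reduce $\delta$ so that also $g+3\delta<2f$.

The next lemma shows that local correlations determine a topology. It makes no assumption about where the leaves lie in $T'$.

\begin{lemma}\label{local}
Let $F$ be a rooted binary tree with leaf set $L\subseteq X$ and edge lengths $\ell$ at least $f/2$. For each vertex $u$ let $\mu_u$ be a nonzero, nonnegative weight function on the set $L_u$ of leaves below $u$, with $\mu_x(x)=1$ for leaves $x$. Put
\[
K(u,w)=\sum_{x,y}\mu_u(x)\mu_w(y)e^{-\ell'(x,y)}.
\]
Suppose that $|\ln K(u,w)+\ell(u,w)|\le\delta$ for all incomparable $u,w$ at most four edges apart. Then:
\begin{itemize}
\item[(i)] $T'|L$ is the unrooted version of $F$;
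\item[(ii)] each edge of $F$ not incident with the root corresponds to a path of $T'$ whose length differs from that of the edge by at most $3\delta$.
\end{itemize}
\end{lemma}

\begin{proof}
For a vertex $z$ of $T'$, put $h_z(u)=\sum_x\mu_u(x)e^{-\ell'(x,z)}$. The triangle inequality gives $K(u,w)\ge h_z(u)h_z(w)$, with equality if every path from $L_u$ to $L_w$ passes through $z$.

Suppose that $u_1,u_2,u_3$ are pairwise incomparable and within four edges of each other, with median $z_0$ in $F$. If $z$ separates their leaf sets pairwise in $T'$, then $h_z(u_1)^2=K(u_1,u_2)K(u_1,u_3)/K(u_2,u_3)$. Hence
\begin{equation}\label{three}
|\ln h_z(u_1)+\ell(u_1,z_0)|\le\tfrac32\delta .
\end{equation}

\emph{Part (i).} We show by induction that $T'|L_v$ agrees with the clade of $v$. Let $v$ have children $a,b$. There is nothing to prove if both are leaves, so suppose that $a$ has children $a_1,a_2$. By induction, $T'$ has vertices $a_1',a_2'$ corresponding to $a_1,a_2$ in $T'|L_a$. Let $H(a_i)$ be the set of leaves of $T'$ whose path to $a'_{3-i}$ contains $a_i'$. These two sets are disjoint, each is one side of a split of $T'$, and $L_{a_i}\subseteq H(a_i)$.

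We claim that $L_w\not\subseteq H(a_i)$ whenever $w$ is $b$ or a child of $b$. Take $i=1$. The claim is clear if $a_1$ is a leaf. Otherwise put $z=a_1'$ and suppose that $L_w\subseteq H(a_1)$. Then
\[
K(a_2,w)=h_z(a_2)h_z(w),\qquad K(a_1,a_2)=h_z(a_1)h_z(a_2).
\]
Applying (\ref{three}) to $a_2$ and the two children of $a_1$ gives
\[
\frac{K(a_1,w)}{K(a_2,w)}\ge\frac{h_z(a_1)}{h_z(a_2)}=\frac{K(a_1,a_2)}{h_z(a_2)^2}\ge e^{\ell(a,a_1)+\ell(a,a_2)-4\delta}.
\]
By hypothesis the left side is at most $e^{\ell(a,a_2)-\ell(a,a_1)+2\delta}$. Thus $f\le2\ell(a,a_1)\le6\delta$, a contradiction. This proves the claim.

If $b$ is a leaf, the claim says that $b$ attaches to the interior of the path from $a_1'$ to $a_2'$, as required.

If $b$ has children $b_1,b_2$, define $b_j'$ and $H(b_j)$ in the same way. By the claim and its mirror image, neither of $H(a_i),H(b_j)$ contains the other. Their union is not $X$, since otherwise $H(a_{3-i})\subseteq H(b_j)$. Compatibility of splits now implies that they are disjoint. So the four sets are the leaf sets of disjoint pendant subtrees of $T'$, rooted at $a_1',a_2',b_1',b_2'$. For distinct $u,w\in\{a_1,a_2,b_1,b_2\}$ we therefore have $K(u,w)=h_{u'}(u)h_{w'}(w)e^{-\ell'(u',w')}$. It follows that
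\[
\ell'(a_1',b_1')+\ell'(a_2',b_2')-\ell'(a_1',a_2')-\ell'(b_1',b_2')\ge2\ell(a,b)-4\delta>0 .
\]
By the four-point condition the subtrees are arranged as $a_1a_2|b_1b_2$. Their internal structure is correct by induction, and this completes the step.

\emph{Part (ii).} Consider an edge $(a,a_1)$, where $a$ has sibling $b$ and children $a_1,a_2$, and let $a'$ correspond to $a$. Apply (\ref{three}) at $a'$ to the triple $a_1,a_2,b$. If $a_1$ is a leaf, then $h_{a'}(a_1)=e^{-\ell'(a',a_1)}$ and we are done. Otherwise also apply (\ref{three}) at $a_1'$ as above, and use $h_{a_1'}(a_2)=h_{a'}(a_2)e^{-\ell'(a',a_1')}$.
\end{proof}

At each interior vertex of $T$, designate as \emph{light} one child that has no more leaves than its sibling. A \emph{probe} is a leaf or a light child. A \emph{link} is a pair $\{p_1,p_2\}$ of incomparable probes at most nine edges apart, and its \emph{top} is their last common ancestor. Links depend only on $T$. A link is \emph{bad} for $(T',\ell')$ if
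\[
\big|\ln\EE'[X_{p_1}X_{p_2}]+\ell(p_1,p_2)\big|>\delta .
\]

\begin{lemma}\label{count}
If there are $M$ bad links, then $\err(T,T')\le6M$. If $g<2f$, then also $d_{TBR}(T,T')\le77M$.
\end{lemma}

\begin{proof}
Mark the tops of the bad links. Call a vertex \emph{tainted} if its clade contains a marked vertex. The tainted vertices form a subtree whose terminal vertices are marked, so at most $M$ vertices have two tainted children. Let $D$ consist of these vertices and the marked ones. Delete all edges incident with $D$; there are at most $6M$.

Consider a remaining component that contains leaves. It is either an untainted clade, or a descending path of tainted vertices with one untainted clade attached to each. In the second case, suppress the lowest vertex of the path. We obtain a rooted binary tree $F$, which we call a \emph{piece}.

Assign a probe $p(u)$ to each vertex $u$ of $F$. If $u$ is a leaf, take $p(u)=u$. Otherwise choose an untainted child of $u$, and take that child if it is a leaf, or its light child if it is not. The whole clade of $p(u)$ then lies in $F$ below $u$. Let $\mu_u$ be the coefficients of $e^{\ell(u,p(u))}X_{p(u)}$.

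If $u,w$ are incomparable and at most four edges apart in $F$, they are at most five edges apart in $T$, so $\{p(u),p(w)\}$ is a link. Its top lies in the component and is therefore unmarked. Since $\EE'[\nu_1(\sigma_x)\nu_1(\sigma_y)]=e^{-\ell'(x,y)}$, the hypothesis of Lemma~\ref{local} holds. Every piece thus agrees with $T'$, and $\err(T,T')\le6M$.

Now let $g<2f$. We may assume $M\ge1$. Regard the pieces as unrooted trees embedded in $T'$, and call an edge of a piece \emph{loose} if it corresponds to more than one edge of $T'$. By Lemma~\ref{local}(ii) and $g+3\delta<2f$, a piece has at most two loose edges: the one through its root and the one through its suppressed vertex. In each piece, cut all edges incident with an end of a loose edge. This leaves at most $11(6M+1)\le77M$ parts in total.

We claim that these parts form an agreement forest. Parts of the same piece are disjoint in $T'$. Suppose that parts of two different pieces share a vertex $z$ of $T'$. Then $z$ is an interior vertex of both pieces, and none of its edges is loose in either. Let $S$ be the largest subtree of $T'$ containing $z$ whose edges are non-loose edges of both pieces. It has at least four vertices. None of them is a leaf of $T'$, since the pieces have no leaf in common. Hence at least six edges of $T'$ leave $S$. Each begins a different loose edge of one of the two pieces, but there are at most four loose edges. This contradiction proves the claim.
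\end{proof}

\noindent\emph{Proof of Theorem~\ref{upper}.}
A link has \emph{level} $j$ if the larger of its two clades has between $2^j$ and $2^{j+1}-1$ leaves. For $m\ge2$, fewer than $n/m$ vertices have two children with at least $m$ leaves each. So at most $2n/m$ probes have at least $m$ leaves, and this also holds for $m=1$. Each probe belongs to a bounded number of links. Thus there are at most $Cn/2^j$ links of level $j$.

Expand $\nu_1^2=1+\sum_{i\ge1}b_i\nu_i$. For a link $\alpha=\{p_1,p_2\}$ of level $j$ with top $t$, define
\[
Z_\alpha=X_{p_1}X_{p_2}-e^{-\ell(p_1,p_2)}\Big(1+\sum_{i\ge1}b_ie^{\lambda_i\ell(t,p_1)}X_{p_1}^{(i)}\Big).
\]
The sum vanishes for the CFN model. In general it ensures, by (\ref{eig}), that $\EE[Z_\alpha\mid\sigma_t]=0$. Lemmas~\ref{hyper} and~\ref{linear} give $\EE Z_\alpha^2\le C2^{\kappa j}$. Under an alternative each $X_p^{(i)}$ has mean zero, so $\EE'Z_\alpha=\EE'[X_{p_1}X_{p_2}]-e^{-\ell(p_1,p_2)}$. For a bad link,
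\begin{equation}\label{gap}
|\EE'Z_\alpha|\ge\Delta:=e^{-9g}(1-e^{-\delta}).
\end{equation}

We next bound correlations under $(T,\ell)$. The \emph{path} of a link joins its two probes, and its \emph{span} is the union of this path and their clades. A probe strictly below a member of a level $j$ link has fewer than $2^j$ leaves. Hence the path of another level $j$ link cannot lie strictly below that member. It follows that two level $j$ links with disjoint paths have disjoint spans. One of these spans then has no vertex of the other below its top. Conditioning on the state at that top shows that $\EE Z_\alpha Z_{\alpha'}=0$. So each $Z_\alpha$ is correlated with only a bounded number of others at its level.

Let $Z_\alpha^s$ be the value of $Z_\alpha$ at site $s$. For even $r\le k$, put
\[
U_{j,r}=\binom kr^{-1}\sum_{s_1<\dots<s_r}\ \sum_{\alpha\text{ of level }j}Z_\alpha^{s_1}\cdots Z_\alpha^{s_r}.
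\]
We only use $r=2$ and $r=r_*$, the least even integer exceeding $1/\kappa$. Under $(T,\ell)$ the statistic has mean zero, and terms with different sets of sites are uncorrelated. Therefore
\[
\EE U_{j,r}^2=\binom kr^{-1}\sum_{\alpha,\alpha'}(\EE Z_\alpha Z_{\alpha'})^r\le S_{j,r}^2,
\qquad S_{j,r}:=C\sqrt{n/2^j}\,\big(2^{\kappa j}/k\big)^{r/2}.
\]
If $M_j$ links of level $j$ are bad, then by (\ref{gap}) and the evenness of $r$,
\[
\EE'U_{j,r}=\sum_\alpha(\EE'Z_\alpha)^r\ge\Delta^rM_j .
\]
Also $U_{j,r}$ has degree at most $2r$. Put $p_0=\frac12B^{-2r_*}$.

We will choose a scale $m$, a set $J$ of levels, and orders $r_j\in\{2,r_*\}$. Write $x_j=2^j/m$ and $t_j=A(1+|\log_2x_j|)$, where the constant $A$ is large enough that $\sum_jt_j^{-2}\le p_0/4$. Raise an alarm if
\[
|U_{j,r_j}|>t_jS_{j,r_j}\quad\text{for some }j\in J.
\]
Under $(T,\ell)$, Chebyshev's inequality bounds the probability of an alarm by $p_0/4$. Under $(T',\ell')$, Lemma~\ref{hyper} gives an alarm with probability at least $p_0$, unless $\Delta^{r_j}M_j\le2t_jS_{j,r_j}$ for every $j\in J$. In that exceptional case the total number of bad links satisfies
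\begin{equation}\label{total}
M\le C\sum_{j\in J}t_jS_{j,r_j}+C\sum_{j\notin J}n/2^j .
\end{equation}
Let $W\ge1$ be a large constant, and take $k\ge r_*$.

\emph{Case $\kappa<\frac12$.} Take $m=\max\{1,n/d^2\}$ and $k\ge Wm^\kappa$, and let $J$ contain all levels. Then $S_{j,r}\le(Cd/W)\,x_j^{(\kappa r-1)/2}$. Choose $r_j=2$ when $x_j\ge1$ and $r_j=r_*$ when $x_j<1$. The terms now decay geometrically on both sides of $x_j=1$, so (\ref{total}) gives $M\le Cd/W$.

\emph{Case $\kappa>\frac12$.} Take $m=Wn/d$ and $k\ge W^{\kappa+1/2}n^\kappa d^{-\kappa-1/2}$. Let $J=\{j:x_j\le1\}$ and $r_j=2$. Then $S_{j,2}\le(Cd/W)\,x_j^{\kappa-1/2}$, and the second sum in (\ref{total}) is at most $2d/W$. Again $M\le Cd/W$.

In both cases $C$ does not depend on $W$, so we can choose $W$ to make $M<d/77$. By Lemma~\ref{count}, no alternative with at least $d$ errors is then exceptional. Finally, repeat the procedure on a large constant number of disjoint blocks of sites, and reject if the proportion of alarms exceeds $p_0/2$.
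\hfill$\Box$

\subsection{The test is optimal}

\begin{theorem}\label{lower}
\mbox{}
\begin{itemize}
\item[(i)] For every model, $k_t(n,d)\ge c\log(n/d^2)$.
\item[(ii)] For the CFN model with $f<g$,
\[
k_t(n,d)\ge c\left(1+\frac{n^{2\beta}}{d^{\,2\beta+\min\{2\beta,1/2\}}}\right).
\]
\end{itemize}
\end{theorem}

{\bf Remark:} Theorems~\ref{upper} and~\ref{lower} give the testing column of the table. For the CFN model with $f<g$ and $g\ne g_*$, they show that boundedly many sites suffice exactly when
\[
d=\Omega\big(n^{\max\{1/2,\ 4\beta/(1+4\beta)\}}\big).
\]
Part (i) extends the bound of \cite{ssm}, which is the case $d=1$.

\medskip
We use the second moment method for sparse mixtures (see \cite{ing,gns}), together with two facts about the CFN model. The first is standard; compare \cite{ekps}. A \emph{block of depth $h$} is a complete rooted binary tree of depth $h$ with all edge lengths $g$. Its \emph{magnetization} is the conditional mean of the root state given the leaf states. This has mean zero, and we write $\rho_h$ for its second moment.

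\begin{lemma}\label{decay}
For the CFN model, $\rho_h\le2^{-\beta h}$.
\end{lemma}

\begin{proof}
Let $x,y$ be $e^{-g}$ times the magnetizations of the two half-blocks. Relative to the product of their laws, the two half-blocks have joint density $1+xy$. The magnetization of the whole block is $(x+y)/(1+xy)$. Take expectations under the product law and average over the sign of $y$:
\[
\rho_h=\EE\frac{(x+y)^2}{1+xy}=\EE\frac{x^2+y^2-2x^2y^2}{1-x^2y^2}\le\EE(x^2+y^2)=2e^{-2g}\rho_{h-1}.
\]
Since also $\rho_h\le1$, the result follows.
\end{proof}

The second fact says that, at a single site, a wrong quartet can be disguised perfectly. For a weighted quartet $\omega$, let $Q_\omega$ be the distribution of its four leaf states. Let $Q_0$ be this distribution for the quartet $12|34$ with all five lengths equal to $(f+g)/2$.

\begin{lemma}\label{disguise}
For the CFN model with $f<g$, there is a finitely supported distribution $\xi$ on weighted quartets such that $\sum_\omega\xi(\omega)Q_\omega=Q_0$ and the topology $13|24$ has probability $\eta>0$.
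\end{lemma}

\begin{proof}
Identify $Q_\omega$ with the point of $\mathbb R^7$ given by its six pair correlations and its fourfold correlation. For the topology $12|34$, these are seven distinct, nonconstant, multilinear monomials in the five edge correlations. Any nonzero linear combination of them is a nonconstant harmonic function. It therefore has no maximum in the interior of $[e^{-g},e^{-f}]^5$.

Hence no hyperplane supports the set of $12|34$ distributions at $Q_0$, and $Q_0$ lies in the interior of their convex hull. Let $Q_1$ come from the topology $13|24$. For small $\eta>0$, the point $(Q_0-\eta Q_1)/(1-\eta)$ also lies in that hull.
\end{proof}

\noindent\emph{Proof of Theorem~\ref{lower}.}
A \emph{gadget} is a weighted quartet with a block of depth $h\ge1$ rooted at each of its four leaves. One leaf of one block is designated as the \emph{port}. Suppose that $2\le N\le n/(4\cdot2^h)$. Take $N$ gadgets, and identify their ports with $N$ vertices of degree two in a fixed \emph{backbone} tree. The backbone carries the remaining leaves and has all edge lengths $g$.

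In the candidate $T$, all quartets are $12|34$. We draw a random alternative in which each gadget independently has topology $13|24$ with probability $100d/N$. By (Q) and Chebyshev's inequality, the alternative has at least $d$ errors with probability at least $0.98$. If a test with $k$ sites exists, the two resulting distributions of the data are therefore at total variation distance at least $0.3$. Their $\chi^2$ divergence is then at least $0.36$.

\emph{Part (i).} Take $h=1$, $N=\lfloor n/8\rfloor$ and all lengths equal to $g$. As in \cite{ssm}, reveal the backbone states, whose law is the same under every hypothesis. Given these states the gadgets are independent. At each site, the likelihood ratio between the two versions of a gadget is at most a constant $\tau$. Thus
\[
1.36\le\big(1+(100d/N)^2\tau^k\big)^N,
\]
and (i) follows.

\emph{Part (ii).} Suppose that $100d/\eta\le N\le n/8$, and take $h$ as large as possible. In the candidate, every quartet has distribution $Q_0$. In the alternative, each quartet is independently redrawn from $\xi$ with probability $\epsilon=100d/(\eta N)$. The choice is made once and used at all sites.

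The data can be simulated from $N$ independent gadgets, with their ports observed. To do so, simulate the backbone, and then multiply each gadget's pattern by the sign that makes its port agree with the backbone. It therefore suffices to bound the divergence for independent gadgets.

Let $P_\omega$ be the law of the pattern on a gadget with quartet $\omega$. Let $\Pi$ be the product of the laws of its four blocks, and let $m_1,\dots,m_4$ be their magnetizations. Then
\[
\frac{dP_\omega}{d\Pi}=\sum_{s\in\{\pm1\}^4}Q_\omega(s)\prod_{i=1}^4(1+s_im_i).
\]
In particular $dP_0/d\Pi\ge16\min_sQ_0(s)\ge c$. The difference $dP_\omega/d\Pi-dP_0/d\Pi$ is a combination, with bounded coefficients, of the six products $m_im_j$ and of $m_1m_2m_3m_4$. Under $\Pi$, each has second moment at most $\rho_h^2$. By Cauchy--Schwarz and Lemma~\ref{decay},
\[
G(\omega,\omega'):=\int\Big(\frac{dP_\omega}{dP_0}-1\Big)\Big(\frac{dP_{\omega'}}{dP_0}-1\Big)dP_0
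\quad\text{satisfies}\quad|G|\le x:=C2^{-2\beta h}.
\]
By Lemma~\ref{disguise}, $G$ has mean zero when $\omega,\omega'$ are drawn independently from $\xi$. Consequently
\[
\chi^2\Big(\sum_\omega\xi(\omega)P_\omega^{\otimes k}\,\Big\|\,P_0^{\otimes k}\Big)=\EE(1+G)^k-1\le\sum_{i\ge2}\binom ki x^i\le(e^{kx}-1)^2 .
\]
Taking the product over gadgets gives $1.36\le(1+\epsilon^2(e^{kx}-1)^2)^N$, and so
\[
k\ge c\,(n/N)^{2\beta}\ln\big(1+c\sqrt N/d\big).
\]
The choice $N=\lceil100d/\eta\rceil$ gives $k\ge c(n/d)^{2\beta}d^{-1/2}$. The choice $N=\lceil100d^2/\eta\rceil$ gives $k\ge c(n/d^2)^{2\beta}$. If the latter choice exceeds $n/8$, then $n/d^2$ is bounded and the same inequality follows from $k\ge1$. These two bounds and $k\ge1$ prove (ii).
\hfill$\Box$

\subsection{Reconstruction requires longer sequences}

\begin{theorem}\label{find}
For every model, $k_r(n,d)\ge c\log(n/d)$. For the CFN model, also $k_r(n,d)\ge c(n/d)^{2\beta}$. Both bounds hold even if all edges are known to have length $g$.
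\end{theorem}

{\bf Remark:} Theorems~\ref{upper} and~\ref{find} both allow $f=g$. Testing is therefore strictly easier than reconstructing in the setting of equal edge lengths used in \cite{ssm}, with errors measured by either $\err$ or $d_{TBR}$.

\begin{proof}
Let $N\ge100d$ be a power of two with $N2^h\le n$. Join the roots of two blocks of depth $\log_2N-1$ by an edge of length $g$. At the $N$ leaves of this tree, place $N$ fixed labelled blocks of depth $h$ in uniformly random order. To reach $n$ leaves, graft a fixed subtree onto one fixed leaf. The data can be simulated from the data without the graft, so we may ignore it when bounding information. Call the resulting tree $T'$, and let $S$ contain one fixed leaf from each of the $N$ blocks.

We first bound the probability that a fixed tree $\hat T$ has $\err(\hat T,T')<d$. In that event, some partition of $S$ obtained by cutting edges of $\hat T|S$ has at most $d$ parts, each of which agrees with $T'$. There are at most $4^N$ such partitions. Fix one, with part sizes $t_i$, and condition on the set of positions occupied by each part. The parts are then labelled independently and uniformly. A binary tree with $t$ leaves has at most $2^t$ automorphisms. So all parts agree with $T'$ with probability at most
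\[
\prod_i\frac{2^{t_i}}{t_i!}\le\prod_i(2e/t_i)^{t_i}\le(2ed/N)^N .
\]
Thus any fixed tree succeeds with probability at most $(8ed/N)^N$. If a method succeeds with probability $2/3$, Fano's inequality shows that the mutual information $I$ between the ordering and the data satisfies
\begin{equation}\label{fano}
I\ge\tfrac23N\ln\frac{N}{8ed}-\ln2\ge cN\ln(N/d).
\end{equation}

For any model, take $h=0$ and $n/2<N\le n$. Then $I\le kN\ln q$, which gives the first bound.

For the CFN model, take $N<200d$ and $h$ as large as possible. The product of the laws of the $N$ blocks does not depend on their order. Hence $I$ is at most $k$ times the relative entropy of one site with respect to this product. By the chain rule, that relative entropy is a sum of $N-1$ terms. Each is the mutual information between the leaves of two neighbouring blocks of some depth $h'\ge h$. Their joint density relative to the product law is $1+\theta m_1m_2$, where $m_1,m_2$ are their magnetizations and $0<\theta<1$. Bounding relative entropy by $\chi^2$ divergence, each term is at most $\rho_{h'}^2\le2^{-2\beta h}$. So $I\le kN2^{-2\beta h}$, and (\ref{fano}) gives the second bound.
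\end{proof}

\subsection{Without edge lengths the advantage is lost}

The polynomial lower bound for reconstruction applies almost unchanged to testing a topology.

\begin{theorem}\label{bare}
For the CFN model with $f<g$ and any $\epsilon>0$, there is a constant $c_\epsilon>0$ such that
\[
k_t^\circ(n,d)\ge c_\epsilon\,n^{-\epsilon}(n/d)^{2\beta}.
\]
\end{theorem}

The proof combines moment matching, as in \cite{lns}, with a calculation for random permutations that is familiar from the detection of correlated databases \cite{eh}.

\begin{proof}
Fix an integer $r\ge4/\epsilon$, and let $\xi_0$ be the uniform distribution on $[e^{-g},e^{-f}]$. No nonconstant polynomial has its maximum on this interval equal to its mean under $\xi_0$. So the vector of the first $r$ moments of $\xi_0$ is interior to the set of such vectors for distributions on the interval. Hence there are $\eta>0$ and a distribution $\xi_1$ on the interval such that $\eta\delta_0+(1-\eta)\xi_1$ and $\xi_0$ have the same first $r$ moments. Here $\delta_0$ is the point mass at zero.

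Put $N=\lceil1000d/\eta\rceil$ and $D=\lceil(2+2\beta)g^{-1}\ln n\rceil$, and let $h$ be largest with $4N2^h\le n$. By choosing $c_\epsilon$ small, we may assume that $n$ is large and that $2^h\ge2D$, since otherwise the bound follows from $k_t^\circ\ge1$. We show that no test exists when $k\le n^{-\epsilon}2^{2\beta h}$.

Gadget $i$ now consists of three blocks $A_i,B_i,C_i$ of depth $h$, with their roots joined to a central vertex. The edge above $A_i$ has correlation $\theta_i$, and all other edges have length $g$. The port is a leaf of $C_i$. Attach the ports, $D$ edges apart, along a caterpillar backbone with edge lengths $g$ that carries the remaining leaves. Call this topology $T$. We compare two random weighted trees.
\begin{itemize}
\item In the first, the topology is $T$ and the $\theta_i$ are i.i.d.\ with law $\xi_0$.
\item In the second, each gadget is selected independently with probability $\eta$. The blocks $A_i$ of the selected gadgets are permuted uniformly among these gadgets and attached with correlation $e^{-g}$. In the other gadgets the $\theta_i$ are i.i.d.\ with law $\xi_1$.
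\end{itemize}

Suppose that $A_i$ is displaced. Choose leaves $a\in A_i$ and $b\in B_i$. Let $u$ be the sibling of the port, and let $w$ be a leaf in the other half of $C_i$. The tree $T$ displays $ab|uw$, whereas the second tree displays $au|bw$. The number of selected gadgets is binomial with mean at least $1000d$, and a uniform permutation has one fixed point on average. So with probability at least $0.98$, at least $d$ blocks are displaced, and then (Q) gives at least $d$ errors. It remains to show that the two distributions of the data are at total variation distance $o(1)$.

Reveal the port states. Given these, the rest of the backbone is irrelevant. Replacing the port states by independent uniform signs changes either distribution by at most $kNe^{-gD}\le1/n$. We may therefore treat the gadgets as independent.

Let $m_i$ be the magnetization of $A_i$, and let $m_i'$ be that of the block of depth $h+1$ formed by $B_i$ and $C_i$. A gadget containing $A_j$, attached with correlation $\theta$, has density $1+\theta m_jm_i'$ relative to the product law of its two blocks. Put $y=\rho_h\rho_{h+1}$. By Lemma~\ref{decay}, $ky\le n^{-\epsilon}$.

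First condition on the set of selected gadgets. We compare their joint law with the product law, which corresponds to setting $\theta=0$ in all of them. Expand the squared likelihood ratio as an average over two permutations. A product of magnetizations has nonzero mean only if each factor occurs twice. Thus, with $s=(1+y)^k-1$, the second moment is at most
\[
\EE\prod_{\mathcal C}(1+y^{|\mathcal C|})^k\le\EE\prod_{\mathcal C}(1+s^{|\mathcal C|})\le\sum_{j\ge0}s^j=1+o(1).
\]
Here $\mathcal C$ ranges over the cycles of a uniform permutation. The last inequality holds because the expected number of invariant sets of each possible size is one.

So, at a cost of $o(1)$, the second model can be replaced by independent gadgets with no displacement and with $\theta_i$ drawn from $\eta\delta_0+(1-\eta)\xi_1$. Over $k$ sites, the density of one gadget is
\[
\sum_{S\subseteq\{1,\dots,k\}}\EE[\theta_i^{|S|}]\prod_{t\in S}m_i(t)\,m_i'(t),
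\]
where $t$ indexes sites. The terms are orthogonal, and those with $|S|\le r$ are the same in both models. The squared $L^2$ distance between the two densities is therefore at most $\sum_{j>r}\binom kjy^j\le e(ky)^{r+1}$. Summing total variation distances over the gadgets gives at most $CNn^{-\epsilon(r+1)/2}=o(1)$, as required.
\end{proof}

\section{Concluding comments}\label{conc}

For finite-state models, whether testing a tree is easier than finding it depends on the tolerance and on what the candidate includes. With its edge lengths, a tree can be checked to within $\sqrt n$ errors from a bounded number of sites, even in a range where ancestral states cannot be recovered. For the CFN model with $g>g_{KS}$ and $g\ne g_*$, we have shown that
\[
\frac{k_r(n,d)}{k_t(n,d)}\ge c\,\min\big\{d^{\min\{2\beta,1/2\}},\ (n/d)^{2\beta}\big\}.
\]
Theorem~\ref{bare} shows that the edge lengths are an essential part of the certificate. In return, the test is only required to accept when those lengths are correct. It would be useful to know how accurate they have to be.

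Some cases are not settled. At $g=g_*$ we determine $k_t$ for the CFN model only up to a factor $n^{o(1)}$. For $g\le g_{KS}$ and $d=o(\sqrt n)$, our bounds place $k_t$ between $c\log(n/d^2)$ and $C_\epsilon(n/d^2)^\epsilon$, for every $\epsilon>0$. For $k_r$ and $k_t^\circ$ we have proved lower bounds only. The polynomial lower bounds are specific to the CFN model, since models with more states can retain ancestral information beyond the Kesten--Stigum threshold.

Finally, the upper bound for $d_{TBR}$ assumes $g<2f$. Without this assumption, two individually correct pieces of the candidate may be interleaved along the same edges of the true tree, and correlations within each piece cannot reveal this. How many sites are needed to detect such interleaving is open.

\end{document}
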